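# A CONVEX BODY WITH NO INSCRIBED AFFINE CUBOCTAHEDRON

Claude

*Autonomous unpublished manuscript*

Grünbaum asked whether every convex body admits an inscribed translate of the difference body of a simplex. In 3-space these polytopes are the affine images of the cuboctahedron, and Makeev showed that one can be inscribed in every body outside a certain exceptional class. We construct a 3-dimensional body, bounded by a few algebraic pieces, in which none can be inscribed. We also construct a 3-dimensional body about which no affine image of the rhombic dodecahedron can be circumscribed. This settles a question of Makeev and of Kuperberg.

AMS subject classification: 52 A 15, 52 B 10.

## Introduction

Bodlaender, Gritzmann, Klee and van Leeuwen [2] traced the **NP**-hardness of norm-maximization to a geometric cause, the presence of a parallelotope strictly inscribed in a level set of the objective function. That led them to consider which polytopes can be inscribed in all convex bodies. Their Section 2 closes with a question of Grünbaum [3]: does each $n$-dimensional convex body have an inscribed polytope $c+T-T$, where $T$ is an $n$-simplex? The answer is affirmative in the plane, and [2] lists every higher dimension as unsettled.

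For $n=3$ there is strong positive evidence. Call a body *exceptional* if it contains a parallelogram and is contained in a cylinder over that parallelogram. Makeev proved by topological methods that each nonexceptional body has an inscribed affine cuboctahedron [6] and a circumscribed affine rhombic dodecahedron [7]. Kuperberg [5] obtained the second conclusion for rotund (strictly convex) bodies; see also [4] for bodies of constant width. Since no rotund body is exceptional, both conclusions hold for a dense set of bodies. One cannot simply pass to the limit, because the polytopes may degenerate. Whether the second conclusion ever fails is raised explicitly in [5] and [7].

We show that both conclusions can fail. The results are arranged as follows.

(Section 2) In the body $K_0$ given by $|y|\le1$, $0\le z\le 1$, $x^2\le z(1-y^2)$, every inscribed affine cuboctahedron has a horizontal facet.

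(Section 3) A slight twist of the top of $K_0$ destroys all of these and creates no others. With $\omega(y)=(6y^3-y)/100$, and for each sufficiently small $\beta>0$, the closure of the set

$$\left\{(x,y,z):\ |y|<1,\quad \frac{x^2}{1-y^2}\le z\le 1-\beta\,\frac{x^2+x|x|\,\omega(y)}{1-y^2}\right\}$$

is a convex body with no inscribed affine cuboctahedron. Thus Grünbaum's question has a negative answer for $n=3$.

(Section 4) Some 3-dimensional body has no circumscribed affine rhombic dodecahedron. Moreover, even for rotund bodies there is no uniform positive lower bound on the relative volume of the largest inscribed cuboctahedron, and no uniform upper bound on that of the smallest circumscribed dodecahedron.

The proofs are elementary. They obtain the small parameters by compactness and give no numerical values for them. Dimensions above three are not treated.

## 1. Cuboctahedra and their limits

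A *body* is a compact convex subset of $\mathbb R^3$ with interior points. A polytope is *inscribed* in a body $K$ if its vertices all lie in $\partial K$. It is *circumscribed* about $K$ if it contains $K$ and its facets all meet $K$. The third coordinate is called *height*, and *the axis* is the line $x=y=0$. A function of $(x,y)$ is applied to a point of $\mathbb R^3$ by ignoring the height.

A *cuboctahedron* is any set $Q=c+T-T$, where $T$ is a nondegenerate tetrahedron with vertices $v_0,\dots,v_3$. Its vertices are the twelve points $c+v_i-v_j$ with $i\ne j$. In terms of the linearly independent *generators*

$$d=\tfrac12(v_2+v_3-v_0-v_1),\quad p=\tfrac12(v_1+v_3-v_0-v_2),\quad q=\tfrac12(v_1+v_2-v_0-v_3),$$

the vertices are

$$c\pm d\pm p,\qquad c\pm d\pm q,\qquad c\pm p\pm q .$$

The generators may be permuted and negated freely, and $T$ may be replaced by $-T$.

A *hexagon* with center $c$ is a set $\{c\pm e_1,c\pm e_2,c\pm e_3\}$, where the $e_i$ span a plane and have sum $0$. Each facet of $T$ yields a hexagon of vertices of $Q$.

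We call $Q$ *level* if the $v_i$ have exactly two different heights. Then $Q$ has horizontal top and bottom facets, and its remaining *middle* vertices have the height of $c$. There are two types. In the *quadrilateral* type we take $p,q$ horizontal and $d$ pointing upward, so that the top vertices are $c+d\pm p$ and $c+d\pm q$. In the *triangular* type the middle vertices form a hexagon whose vectors $e_i$ are the sides of the top triangle.

The following lemma describes the degeneration that underlies the exceptional class in [5], [6] and [7]. We include a proof of the form that we need.

**Lemma 1.** *Suppose that bodies $K_j$ converge to a body $K$, that $Q_j$ is a cuboctahedron inscribed in $K_j$, and that the centers and generators of the $Q_j$ converge to $c,d,p,q$. Then either these define a cuboctahedron inscribed in $K$, or one of $d,p,q$ is zero. If, say, $q=0$, then $c\pm d\pm p$ are the vertices of a nondegenerate parallelogram that is a plane section of $K$ and has its sides in $\partial K$.*

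**Proof.** Only the case of dependent $d,p,q$ needs attention. Let $\xi_j^1,\xi_j^2,\xi_j^3$ be the affine coordinates with origin $c_j$ and basis $d_j,p_j,q_j$. In these coordinates $Q_j$ is given by $|\xi^i|\le1$ and $\sum|\xi^i|\le2$.

Suppose that a point $P\in K_j$ has coordinates $P_1\ge P_2\ge|P_3|$ with $P_1>2$ and $P_2>1$. For the vertex $v=(1,1,0)$ and small $t>0$, the point $v-t(P-v)$ is interior to $Q_j$. Then $v$ is interior to $K_j$, which is false. By symmetry, if one coordinate of a point of $K_j$ exceeds $2$ in absolute value, the other two lie in $[-1,1]$.

Since the limiting generators are dependent, one of the three sequences of affine functions is unbounded, say $\xi_j^3$. Along a subsequence, $|\xi_j^3|\to\infty$ at every point off some plane. At each such point interior to $K$ we eventually have $|\xi_j^1|,|\xi_j^2|\le1$. Hence, along a further subsequence, $\xi_j^1$ and $\xi_j^2$ converge to affine functions $\xi^1,\xi^2$ that vanish at $c$ and map $K$ into $[-1,1]$. Their linear parts are dual to $d,p$ and vanish on $q$. So $d,p$ are independent, and $q$, which lies in their span, is $0$. The remaining assertions hold because $c\pm d\pm p\in K\subset\{|\xi^1|\le1,\ |\xi^2|\le1\}$. ∎

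In the second alternative we say that the limit is *flat*.

## 2. A cubic surface

For $|y|<1$ put $s(x,y)=x^2/(1-y^2)$. This function is convex, and its Hessian is positive definite where $x\ne0$. The closure of its epigraph is

$$C=\{(x,y,z):\ |y|\le1,\ z\ge0,\ F\le0\},\qquad F=x^2-z(1-y^2),$$

and $\partial C$ is the part of $C$ where $F=0$. Let $K_0=C\cap\{z\le1\}$.

For $c=(x,y,z)$ and $e=(X,Y,Z)$ we have

$$F(c+e)=-r+\Phi(e)+\ell(e)+ZY^2,$$

where

$$r=-F(c),\qquad \Phi(e)=X^2+zY^2+2yYZ,\qquad \ell(e)=2xX+2yzY-(1-y^2)Z.$$

If both points $c\pm e$ lie in $\partial C$, it follows that

$$\Phi(e)=r,\qquad \ell(e)+ZY^2=0. \tag{1}$$

The second equation will often be used in the form

$$2xX+2yzY=(1-y^2-Y^2)Z. \tag{2}$$

For a hexagon in $\partial C$ with vectors $e_i=(X_i,Y_i,Z_i)$, summation gives

$$Z_1Y_1^2+Z_2Y_2^2+Z_3Y_3^2=0. \tag{3}$$

**Lemma 2.** *For each interior point $c$ of $C$, all hexagons in $\partial C$ with center $c$ lie in one plane.*

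**Proof.** The maps $(x,y,z)\mapsto(tx,y,t^2z)$ with $t>0$ preserve $C$, so assume $c=(x,y,1)$. Put $g=1-y^2$, so that $r=g-x^2>0$.

Let $\Pi$ be spanned by the vectors $e_i$ of such a hexagon. By (1), $\Phi$ is a Euclidean metric on $\Pi$ in which the $e_i$ have equal length and make angles of $120^\circ$. The cubic form $ZY^2+\ell\Phi/r$ vanishes on all three vectors, so it is harmonic for this metric. Taking its Laplacian, and writing $\langle\ ,\ \rangle$ for the induced inner product of linear forms, we find

$$\ell=-\tfrac r4\big(\langle Y,Y\rangle Z+2\langle Y,Z\rangle Y\big)\quad\text{on }\Pi. \tag{4}$$

Set $m=\frac r4\langle Y,Y\rangle=\frac16\sum Y_i^2$. This is positive, since $\Phi$ is degenerate on the plane $Y=0$. The $Y_i$ have sum $0$ and absolute value at most $1-|y|$, so

$$0<m\le m_0:=(1-|y|)^2/3 .$$

In particular $m<g$, and $3m<g$ when $y\ne0$.

Suppose first that $(1,0,0)\in\Pi$. Then (4) gives $x=0$. The plane has an equation $Z=\alpha Y$, and (4) and the definition of $m$ become

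$$(g-3m)\alpha=2y,\qquad r=4m(1+2y\alpha). \tag{5}$$

Otherwise $\Pi$ has an equation $X=\alpha Y+\lambda Z$. On $\Pi$ we then have $\Phi=(\alpha^2+1)Y^2+2(\alpha\lambda+y)YZ+\lambda^2Z^2$, so $\lambda\neq0$. Comparison of coefficients in (4), together with the definition of $m$, gives

$$2x\lambda=g-m,\qquad (g-3m)\frac\alpha\lambda=2y\Big(\frac m{\lambda^2}-1\Big),\qquad r=4m\Big(1-\frac{2y\alpha}\lambda-\frac{y^2}{\lambda^2}\Big). \tag{6}$$

Here $x\ne0$. Thus $c$ decides which of (5) and (6) applies.

If $y=0$, both systems give $m=r/4$ and $\alpha=0$, and $\Pi$ is determined. If $y\ne0$, then $m$ determines $\Pi$, and elimination in either system shows that $m$ is a zero of

$$G(m)=(g-3m)\Big(4-\frac rm\Big)+16y^2\Big(1-x^2\frac{g+m}{(g-m)^2}\Big).$$

This function is concave on $(0,m_0]$. From $(g+m)/(g-m)^2\le1/(g-3m)$ and $g-3m_0=2|y|(1-|y|)$ we obtain

$$G(m_0)\ge\frac{2|y|\,r}{1-|y|}>0 .$$

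Hence $G$ has at most one zero in $(0,m_0]$. ∎

**Theorem 3.** *Every cuboctahedron inscribed in $K_0$ is level and has its center on the axis.*

**Proof.** The center $c=(x,y,z)$ is interior to $C$, and each vertex whose height is not maximal in the cuboctahedron lies in $\partial C$. Number the $v_i$ in order of nondecreasing height.

If $T$ has a unique lowest and a unique highest vertex, then all vertices other than $c+v_3-v_0$ lie in $\partial C$. The hexagons arising from $v_0v_1v_2$ and $v_1v_2v_3$ then contradict Lemma 2.

If the cuboctahedron is not level we may therefore assume, after replacing $T$ by $-T$ if necessary, that

$$e=v_3-v_2=(X,Y,0),\qquad a=\tfrac12(v_2+v_3)-v_1,\qquad b=v_1-v_0$$

satisfy $Z_a>0$ and $Z_b>0$. (Subscripts indicate the vector to which a coordinate belongs.) The points $c\pm e$, $c\pm a\pm e/2$, $c\pm b$ and $c-a-b\pm e/2$ lie in $\partial C$. By (1),

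$$\ell(e)=0,\qquad YY_a=0,\qquad \ell(a)=-Z_a(Y_a^2+Y^2/4),\qquad \ell(b)=-Z_bY_b^2 .$$

Suppose that $Y\ne0$, so $Y_a=0$. For $u=a+b\pm e/2$ we have $F(c+u)\le0=F(c-u)$, whence $\ell(u)+Z_uY_u^2\le0$. The average of these two inequalities is $Z_aY_b^2+Z_bY^2/4\le0$, which is false.

Suppose that $Y=0$. Chords of $\partial C$ parallel to $e$ have their midpoints in the plane $x=0$, so $c$, $a$ and $b$ lie in that plane. The points $c\pm b\in\partial C$ have positive height, so their second coordinates are $\pm1$. Since $c$ is interior, these coordinates are opposite, and $y=0$. Now $\ell(a)=-Z_a$, which gives $Y_a^2=1$. But then $c+a+e/2\notin C$.

So the cuboctahedron is level. Applying (2) to two independent horizontal edges of $T$ gives $x=y=0$. ∎

## 3. Inscribed cuboctahedra

Define

$$\omega(y)=\frac{6y^3-y}{100},\qquad w(x,y)=\omega(y\operatorname{sgn}x),\qquad A=s\,(1+w).$$

On $[-1,1]$ we have $|\omega|\le0.05$, $|\omega'|\le0.17$ and $|\omega''|\le0.36$. The function $\rho(y)=(1-y^2)/(1+\omega(y))$ is therefore concave there, for

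$$(1+\omega)\rho''\le-2+\frac{4|\omega'|+|\omega''|}{0.95}+\frac{2\omega'^2}{0.95^2}<0 .$$

Consequently

$$A(x,y)=\frac{\max(x,0)^2}{\rho(y)}+\frac{\max(-x,0)^2}{\rho(-y)}$$

is convex on the strip $|y|<1$. Also $A(-x,-y)=A(x,y)$ and $0\le A\le2s$.

For $0<\beta<\frac12$ let $K_\beta$ be the closure of $\{|y|<1,\ s\le z\le1-\beta A\}$. It is a body, with

$$C\cap\{z\le1-2\beta\}\subset K_\beta\subset K_0 .$$

Each of its boundary points lies in $\partial C$ or on the *lid*, where $|y|<1$ and $z=1-\beta A\ge1-2\beta$.

The polynomial $\omega$ was chosen for the sake of two facts about the ellipses

$$E_\mu=\{(x,y):x^2=\mu(1-y^2)\},\qquad 0<\mu<1 .$$

**Lemma 4.** *If $p,q\in E_\mu$ and $p\pm q$ are both unit vectors, then $p$ and $q$ have nonzero first coordinates and $w(p)\ne w(q)$.*

**Proof.** We have $p\perp q$ and $|p|^2+|q|^2=1$. Thus $|y_p|,|y_q|<1$, and so $x_px_q\ne0$. With $S=y_p^2+y_q^2$ we have $\mu(2-S)+S=1$. If $S\le1/3$, then $\mu\ge2/5$ and

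$$\tfrac1{36}\ge y_p^2y_q^2=x_p^2x_q^2\ge\mu^2(1-S)\ge\tfrac8{75},$$

which is false. Hence $S>1/3$.

By orthogonality, $a=y_p\operatorname{sgn}x_p$ and $b=y_q\operatorname{sgn}x_q$ have opposite signs. Since $a^2+ab+b^2\ge S/2>1/6$,

$$100\,(\omega(a)-\omega(b))=(a-b)\big(6(a^2+ab+b^2)-1\big)\ne0. \qquad ∎$$

**Lemma 5.** *Let the points $(x_i,y_i)\in E_\mu$, with $i$ taken modulo 3, form an equilateral triangle of side $1$, and put $w_i=w(x_i,y_i)$. Then*

$$H=\sum_i(w_i-w_{i+1})(y_i-y_{i+1})^2\ne0 .$$

*At most one $x_i$ is zero, and if one is, the other two vertices have equal second coordinates.*

**Proof.** Relabeling and reflecting in the coordinate axes can change only the sign of $H$. So we may write $(x_i,y_i)=(\bar x,\bar y)+R(\cos\theta_i,\sin\theta_i)$ with $R=1/\sqrt3$ and

$$\theta_1=\tfrac\pi3-\varphi,\qquad\theta_2=-\tfrac\pi3-\varphi,\qquad\theta_3=\pi-\varphi,\qquad0\le\varphi\le\tfrac\pi6 .$$

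Substitute in $x_i^2+\mu y_i^2=\mu$, use $\cos2\theta_i=-\cos3\varphi\cos\theta_i+\sin3\varphi\sin\theta_i$, and compare the coefficients of $1,\cos\theta_i,\sin\theta_i$. With $\kappa=(1-\mu)/(4\mu)$ the result is

$$\bar x=\mu\kappa R\cos3\varphi,\qquad\bar y=-\kappa R\sin3\varphi,\qquad\kappa^2(\mu\cos^23\varphi+\sin^23\varphi)+2\kappa=2 .$$

Thus $\sqrt3-1\le\kappa<1$ and $\mu\kappa<1/4$. It follows that $x_1>0$, $x_3<0$ and $x_2\ge0$, with $x_2=0$ only for $\varphi=\pi/6$. Further,

$$y_1-y_2=\cos\varphi,\qquad y_1-y_3=\sin(\tfrac\pi6-\varphi),\qquad y_3-y_2=\sin(\tfrac\pi6+\varphi).$$

This proves the last assertion of the lemma. It also shows that $H$ is a positive multiple of

$$P\sin(\tfrac\pi3-2\varphi)+P'\sin2\varphi,$$

where $P=\omega_0(y_1)+\omega_0(-y_2)$, $P'=\omega_0(y_1)+\omega_0(y_3)$ and $\omega_0(y)=6y^3-y$. From the identity

$$\omega_0(a)+\omega_0(b)=(a+b)\left(\tfrac32(a+b)^2+\tfrac92(a-b)^2-1\right) \tag{7}$$

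we get $P\ge\cos\varphi\,(\frac32\cos^2\varphi-1)>0$.

Suppose that $\varphi\le\pi/12$. Then this bound gives $P>1/3$. Also $y_1\ge y_3\ge-R\sin3\varphi\ge-1/\sqrt6$, and $\omega_0>-1/6$ on $[-1/\sqrt6,1]$, so $P'>-1/3$. As $\sin(\frac\pi3-2\varphi)\ge\frac12\ge\sin2\varphi$, we have $H>0$.

Suppose that $\varphi\ge\pi/12$. Then

$$y_1+y_3=R\left(\cos(\tfrac\pi6-\varphi)-2\kappa\sin3\varphi\right)$$

lies in $(-1.04R,0)$, because $1<2\kappa\sin3\varphi<2$. Also $(y_1-y_3)^2<0.07$. For $a=y_1$ and $b=y_3$ both factors in (7) are therefore negative. Hence $P'>0$, and again $H>0$. ∎

**Theorem 6.** *For each sufficiently small $\beta>0$, no cuboctahedron is inscribed in $K_\beta$.*

**Proof.** Suppose that $Q_j$ is inscribed in $K_{\beta_j}$, where $\beta_j\to0$. Pass to a subsequence along which the centers and generators converge. The index $j$ is usually suppressed, and all estimates refer to $j\to\infty$. By Lemma 1 and Theorem 3, the limit is flat or is a level cuboctahedron centered on the axis.

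We first record what Lemmas 4 and 5 will be applied to. Consider any level cuboctahedron with center $(0,0,z)$ whose middle and bottom vertices lie in $\partial C$. Its bottom facet has a height $z^-\in(0,z)$, since $C$ meets the plane of height $0$ in a segment. Discard heights and divide first coordinates by $\sqrt z$; this does not affect $w$. The middle vertices go to the unit circle. The bottom vertices go to $E_\mu$ with $\mu=z^-/z$, and by central symmetry so do the top vertices. In the original coordinates, a top vertex with nonzero first coordinate has $s=z^-$. It is therefore interior to $C$, and

$$A=z^-(1+w) \tag{8}$$

at that vertex.

*Case 1. The limit is of quadrilateral type.* Its bottom facet is centered on the axis, by (2). Lemma 4 shows that its top vertices are interior to $C$. For large $j$, the four corresponding vertices of $Q_j$ lie on the lid, over a fixed compact subset of the strip, and the other eight lie in $\partial C$.

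For the generators of $Q_j$ put $\tau=|Z_p|+|Z_q|$. Apply (2) at $c$ with $e=p\pm q$, and at $c-d$ with $e=p,q$. The limiting horizontal vectors are independent and the limiting heights are positive, so both $c$ and $c-d$ are within $O(\tau)$ of the axis. The same then holds for $u=c+d$. Since $A$ is even and locally Lipschitz,

$$2Z_p=-\beta\big(A(p+u)-A(p-u)\big)=O(\beta\tau),$$

and likewise for $q$. Hence $\tau=0$ for large $j$.

Now $Q_j$ itself is level, with $c$ and $c\pm d$ on the axis. Its top vertices have equal heights, so $A(p)=A(q)$. This contradicts (8) and Lemma 4.

*Case 2. The limit is of triangular type.* For large $j$ the nine vertices tending to middle or bottom vertices lie in $\partial C$. Write the other three as $U_i=(x_i,y_i,1-h_i)$. By (3),

$$\sum_i(h_i-h_{i+1})(y_i-y_{i+1})^2=0. \tag{9}$$

If $\lim x_i\ne0$, then $U_i$ is eventually on the lid, and $h_i/\beta$ tends to the value (8) at the limiting vertex. If this holds for all $i$, division of (9) by $\beta$ gives $H=0$ in the limit, contrary to Lemma 5.

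Otherwise, after relabeling and possibly a half-turn about the axis, $U_2\to(0,1,1)$ and $y_1,y_3\to1-\sqrt3/2$. The coefficient of $h_2$ in (9) tends to $0$, so the same contradiction arises if $h_2/\beta$ has a bounded subsequence.

Assume then that $h_2/\beta\to\infty$. In this case $U_2$ is eventually below the lid, so $U_2\in\partial C$, while $h_1,h_3=o(h_2)$. Apply (2) at the center $c=(x,y,z)$ with $e=U_1-U_3$ and with $e=U_1-U_2$. For the first vector, $Y\to0$ and $Z=o(h_2)$. For the second, $Y\to-\sqrt3/2$ and $Z/h_2\to1$. Solving the two equations shows that $x/h_2\to0$ and that $y/h_2$ has a negative limit.

Finally apply (2) with $e=U_2-c$, for which $Y\to1$ and $Z>0$. The left side is negative for large $j$. The right side is nonnegative, because $|y|+|Y|\le1$. This is a contradiction.

*Case 3. The limit is flat.* Every segment in $\partial K_0$ lies in the plane $x=0$ or in the plane $z=1$, and the latter meets $K_0$ in a disk. The parallelogram of Lemma 1 is therefore the rectangle $\{0\}\times[-1,1]\times[0,1]$. We may assume that

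$$c\to(0,0,\tfrac12),\qquad d\to(0,0,\tfrac12),\qquad p\to(0,1,0),\qquad q\to0 .$$

Write $c=(x,y,z)$ and $c^\pm=c\pm d=(x^\pm,y^\pm,z^\pm)$. For large $j$ the vertices $c\pm p\pm q$, $c^-\pm p$ and $c^-\pm q$ lie in $\partial C$. The vertices $c^+\pm q$ tend to an interior point of $C$, so they lie on the lid. Let $\sigma$ be the greatest absolute value of the first coordinate of a vertex. Then $0<\sigma\to0$.

The equation $F=0$ at the four points $c+\iota p\pm q$, where $\iota=\pm1$, gives

$$Y_p+\iota(y\pm Y_q)=1-(x+\iota X_p\pm X_q)^2+o(\sigma^2). \tag{10}$$

So $y$, $Y_q$ and $1-Y_p$ are $O(\sigma^2)$. So are $y^+$ and $y^-$, because $|y^\pm|\le1-Y_p$. From the vertices $c^-\pm q$ we get $z^-=O(\sigma^2)$. From $c^+\pm q$ we get that $1-z^+$ and $Z_q$ are $O(\beta\sigma^2)$, and then $|Z_p|\le1-z^+=O(\beta\sigma^2)$. The equation $F=0$ at $c^-\pm p$ now yields

$$x^-=O(\sigma^2),\qquad X_p=O(\sigma^2).$$

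Returning to (10), we obtain

$$y=o(\sigma^2),\qquad1-Y_p=x^2+X_q^2+o(\sigma^2).$$

We next show that $X_q$ accounts for $\sigma$. For $e=p\pm q$ the right side of (2) is $O(\sigma^4)$, and subtraction gives $xX_q=O(\sigma^4)$. The points $c^+\pm p$ belong to $K_0$ and have first coordinates $2x+O(\sigma^2)$. Averaging their inequalities $F\le0$ gives $4x^2\le2(1-Y_p)+o(\sigma^2)$, that is, $x^2\le X_q^2+o(\sigma^2)$. These two facts force $x=o(\sigma)$. By the definition of $\sigma$ we then have $|X_q|\sim\sigma$, and therefore

$$x=O(\sigma^3),\qquad x^+=O(\sigma^2),\qquad1-Y_p\sim\sigma^2,\qquad z^-\sim\sigma^2 .$$

It follows that

$$A(c^+\pm q)=X_q^2+O(\sigma^3)\sim\sigma^2, \tag{11}$$

so $Z_q=O(\beta\sigma^3)$. Equation (2) at $c^-$ with $e=q$ gives $x^-X_q=O(\beta\sigma^3+\sigma^6)$. Hence $x^-$ and $x^+=2x-x^-$ are both $o(\sigma^2)$.

The equations $F(c^-\pm p)=0$ now read

$$X_p^2=2\sigma^2(\sigma^2\mp y^-)+o(\sigma^4).$$

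Thus $X_p^2\sim2\sigma^4$ and $y^-=o(\sigma^2)$, and also $y^+=2y-y^-=o(\sigma^2)$. We conclude that $s(c^+\pm p)\sim\sigma^2$. The vertices $c^+\pm p$ are consequently interior to $C$, and so they lie on the lid. At both of them $w=\omega(1)\operatorname{sgn}X_p+o(1)$, whence

$$A(c^+\pm p)\sim\left(1+\tfrac1{20}\operatorname{sgn}X_p\right)\sigma^2. \tag{12}$$

But the pairs $c^+\pm p$ and $c^+\pm q$ have the same mean height, so $A$ has the same sum over each pair. That contradicts (11) and (12). ∎

## 4. Circumscribed rhombic dodecahedra

A *rhombic dodecahedron* is any set $c+Q^\circ$, where $Q^\circ$ is the polar of a cuboctahedron $Q$ centered at the origin. It is circumscribed about a body with support function $h$ exactly when $h(e)=1+\langle c,e\rangle$ at all vertices $e$ of $Q$. Thus the even part of $h$ must equal $1$ on these vertices, and the odd part must agree there with a linear function. For bodies of constant width this reformulation is used in [5].

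For the even part we take

$$N(x,y,z)=\tfrac12\sqrt{(x+y)^2+z^2}+\tfrac12\sqrt{(x-y)^2+z^2},$$

the operator norm of the matrix $\left(\begin{smallmatrix}x&z\\0&y\end{smallmatrix}\right)$. Its unit ball is

$$B=\{|x|\le1,\ |y|\le1,\ z^2\le W(x,y)\},\qquad W=(1-x^2)(1-y^2).$$

Since $\sqrt W$ is strictly concave on the open square, every segment in $\partial B$ lies in a side of the square $\Sigma=B\cap\{z=0\}$.

**Lemma 7.** *Let $\Gamma$ be a smooth function on $\mathbb R^3$. Let $f$ be the odd function, positively homogeneous of degree one, that equals $z^2\Gamma$ on $\partial B\cap\{z\ge0\}$. Then for small $\lambda>0$, $N+\lambda f$ is the support function of a body.*

**Proof.** Put $n(x,y)=N(x,y,1)$. The gradient of $n$ is bounded, and its Hessian is at least a positive constant times $n^{-3}I$. We have

$$f(x,y,1)=\Psi(x,y,n(x,y)),\qquad\Psi(x,y,t)=t^{-1}\Gamma(x/t,y/t,1/t).$$

For $t\ge\max(1,|x|,|y|)$ the first derivatives of $\Psi$ are bounded and the second derivatives are $O(t^{-3})$. By the chain rule, the Hessian of $f(\cdot,\cdot,1)$ lies between two constant multiples of that of $n$. So for small $\lambda$ both functions $N\pm\lambda f$ are convex on the plane $z=1$. By homogeneity and parity, $N+\lambda f$ is convex on each of the halfspaces $z\ge0$ and $z\le0$.

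The derivative of $f$ vanishes at nonzero points of the plane $z=0$. On a line crossing the plane at such a point, the one-sided derivatives of $N+\lambda f$ at the crossing are those of $N$, so convexity holds along the whole line. It extends to all lines by continuity. Finally, for small $\lambda$ the function is positive away from the origin. ∎

Fix a smooth function $k$ with $k(y)>k(-y)$ for all $y>0$, with $k(y)=y$ unless $\frac14<|y|<\frac34$, and with

$$k=3\ \text{ on }[\tfrac13,\tfrac23],\qquad k=1\ \text{ on }[-\tfrac23,-\tfrac12],\qquad k\ge-\tfrac12\ \text{ on }[-\tfrac12,\tfrac12],$$

$$k\le1\ \text{ on }[-\tfrac12,-\tfrac13],\qquad k<0\ \text{ on }[-\tfrac37,-\tfrac13].$$

Set $\psi(x,y)=x\,k(y)$.

**Lemma 8.** *There is an even smooth function $\gamma:\mathbb R\to[0,1]$, equal to $1$ near $0$ and outside $(-\frac12,\frac12)$, for which the following holds. Let $Q$ be a level cuboctahedron centered at the origin and inscribed in $B$.*

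*(i) If $Q$ is of quadrilateral type, then $\psi(d+p)+\psi(d-p)\ne\psi(d+q)+\psi(d-q)$.*

*(ii) If $Q$ is of triangular type, let $u_1,u_2,u_3$ be its top vertices in counterclockwise order. Put $\delta_i=\psi(u_{i+1})-\psi(u_i)$, and let $\gamma_i$ be the value of $\gamma$ at the first coordinate of $u_{i+1}-u_i$. Then*

$$J=\sum_i\gamma_i\,\delta_i|\delta_i|<0 .$$

**Proof.** (i) The top facet is a parallelogram inscribed in a strictly convex, centrally symmetric level curve of $W$. It is therefore concentric with that curve, so $d$ is vertical. The vectors $p\pm q$ lie on the boundary of $\Sigma$. They do not lie on the same pair of opposite sides, since $W(p)=W(q)>0$. After negating or exchanging generators we have $p+q=(1,a)$ and $p-q=(b,1)$ with $|a|,|b|<1$. The ratio $W(p)/W(q)$ is strictly decreasing in $b$ and equals $1$ at $b=-a$. Hence $p=(\alpha,1-\alpha)$ and $q=(1-\alpha,-\alpha)$ with $0<\alpha<1$. The first property of $k$ now gives

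$$\psi(p)+\psi(-p)>0>\psi(q)+\psi(-q).$$

(ii) The sides of the triangle have $\infty$-norm $1$ and sum $0$, so one of them is a coordinate unit vector or its negative. Also $W$ has the same positive value at all three vertices. Up to cyclic relabeling and quarter-turns, the vertices therefore project to

$$(-\tfrac12,-\eta),\quad(\tfrac12,-\eta),\quad(t,1-\eta),\qquad\text{where }|t|\le\tfrac12,\quad\frac{\eta(2-\eta)}{1-\eta^2}=\frac3{4(1-t^2)} .$$

The left side of the last equation increases on $0<\eta<1$. So $\eta$ is a continuous even function of $t$, with $\frac13<\eta\le\frac12$. Moreover $\eta=\frac12$ for $|t|=\frac12$, and $\eta<\frac37$ for $|t|\le\frac16$.

The following table lists the values of $\psi$ in the four positions, with $\nu=k(-\eta)$.

| rotation | $\psi(u_1)$ | $\psi(u_2)$ | $\psi(u_3)$ |
|---|---|---|---|
| $0^\circ$ | $-\nu/2$ | $\nu/2$ | $3t$ |
| $90^\circ$ | $\eta$ | $3\eta$ | $-(1-\eta)k(t)$ |
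| $180^\circ$ | $3/2$ | $-3/2$ | $-t$ |
| $270^\circ$ | $-3\eta$ | $-\eta$ | $(1-\eta)k(-t)$ |

The $\delta_i$ have sum $0$, so $\sum\delta_i|\delta_i|<0$ whenever two of them are positive. In the second and fourth rows two are positive and all $\gamma_i$ equal $1$. In the third row $\delta_2,\delta_3>0$ and $\gamma_1=1$. So $J<0$ in these three rows.

In the first row,

$$\delta_1=\nu,\qquad\delta_2=3t-\nu/2,\qquad\delta_3=-3t-\nu/2,$$

and $\gamma_1=1$, $\gamma_2=\gamma(\frac12-t)$, $\gamma_3=\gamma(\frac12+t)$. By symmetry assume $t\ge0$, so that $\gamma_3=1$. We have $\delta_2>0$, because $\nu<0$ when $t\le\frac16$ and $\nu\le1$ always. Hence $\delta_1+\delta_3<0$, and $J<0$ whenever $\gamma_2=0$.

At $t=0$ we also have $\delta_3>0$, and at $t=\frac12$ we also have $\delta_1>0$. By continuity there is a $t_0\in(0,\frac14)$ such that two of the $\delta_i$ are positive whenever $t$ is within $t_0$ of $0$ or $\frac12$. For such $t$ we have $J\le\sum\delta_i|\delta_i|<0$. It suffices to choose $\gamma$ so that it vanishes on $[t_0,\frac12-t_0]$. ∎

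**Theorem 9.** *There is a body in $\mathbb R^3$ about which no rhombic dodecahedron is circumscribed.*

**Proof.** Let $f=f_\varepsilon$ be the odd homogeneous function given on $\partial B\cap\{z\ge0\}$ by

$$f=z^5\big(1+\varepsilon\psi(x,y)\big)+\varepsilon^2z^2\gamma(x).$$

By Lemma 7 it is enough to find an $\varepsilon>0$ for which $f$ is not linear on the vertex set of any cuboctahedron centered at $0$ and inscribed in $B$.

Suppose instead that such cuboctahedra $Q_j$ exist for a sequence $\varepsilon_j\to0$, and that their generators converge. Linearity implies

$$f(d+p)-f(d-p)=f(p+q)+f(p-q), \tag{13}$$

the same equation with $p$ and $q$ exchanged, and

$$f(d+p)+f(d-p)=f(d+q)+f(d-q). \tag{14}$$

On $\partial B$ we have $f\to z^5$ uniformly. Since $(a+b)^5>a^5+b^5$ for $a,b>0$, the limiting tetrahedron cannot have three different heights. So by Lemma 1 the limit is level or flat. In the level cases let $\zeta>0$ be the height of its top facet. As before, put $\tau=|Z_p|+|Z_q|$.

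*Case 1. The limit is of quadrilateral type.* The left side of (13) is $(10\zeta^4+o(1))Z_p+O(\varepsilon)$, and the right side is $O(\tau^2)$. Together with the companion equation this gives $\tau=O(\varepsilon)$. The pure $z^5$ terms on the two sides of (14) then differ by $O(\varepsilon^2)$. Dividing (14) by $\varepsilon$ and passing to the limit contradicts Lemma 8(i).

*Case 2. The limit is of triangular type.* Let $U_i$ be the vertex of $Q_j$ that tends to $u_i$, and let $Z_i$ be the height of the vertex $U_{i+1}-U_i$. The equation $f(U_{i+1})-f(U_i)=f(U_{i+1}-U_i)$ reads

$$(5\zeta^4+o(1))Z_i+\varepsilon\big(\zeta^5\delta_i+o(1)\big)=O(Z_i^2).$$

Hence $Z_i/\varepsilon\to-\zeta\delta_i/5$. Since $f=\varepsilon^2\gamma(x)z|z|+O(|z|^5)$ on $\partial B$,

$$0=\varepsilon^{-4}\sum_if(U_{i+1}-U_i)\longrightarrow-\frac{\zeta^2}{25}\,J .$$

This contradicts Lemma 8(ii).

*Case 3. The limit is flat.* The limiting parallelogram is $\Sigma$, so we may name the generators so that $d\to0$, $p\to(1,0,0)$, $q\to(0,1,0)$ and $Z_d\ge0$. Let $\sigma>0$ be the greatest height of a vertex of $Q_j$.

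Near $(1,0,0)$ the surface $\partial B$ is the graph $x=\chi(y,z)=\sqrt{1-z^2/(1-y^2)}$. It contains $p\pm d$, so $1-X_p=O(\sigma^2)$. Similarly $1-Y_q=O(\sigma^2)$. Since $p\pm q\in B$, we have $|X_q|\le1-X_p$ and $|Y_p|\le1-Y_q$. Thus $W(p\pm q)=O(\sigma^4)$, which gives $\tau=O(\sigma^2)$ and $Z_d\sim\sigma$.

Put $\Delta=|X_d|+|Y_d|$. As $\chi$ is even in $z$,

$$2X_d=\chi(Y_p+Y_d,\,Z_d+Z_p)-\chi(Y_p-Y_d,\,Z_d-Z_p)=O(\sigma^2\Delta+\sigma\tau).$$

The same estimate holds for $Y_d$, so $\Delta=O(\sigma\tau)$.

Near the midpoints of the sides of $\Sigma$ we have $\gamma=1$ and $\psi(-x,-y)=\psi(x,y)$. Equation (13) therefore becomes

$$(1+o(1))\,(10\sigma^4+4\varepsilon^2\sigma)\,Z_p=O(\sigma^5\Delta+\tau^5+\varepsilon^2\tau^2).$$

The right side is at most a constant times $\sigma\tau(\sigma^4+\varepsilon^2\sigma)$. Hence $Z_p=O(\sigma\tau)$, and likewise $Z_q=O(\sigma\tau)$. It follows that $\tau=0$ for large $j$.

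Then $Q_j$ is itself level of quadrilateral type, and $\gamma=1$ at its top vertices. Equation (14) contradicts Lemma 8(i). ∎

Every body in $\mathbb R^3$ has an inscribed parallelotope occupying at least $2/9$ of its volume ([1], as quoted in [2]). No estimate of this kind accompanies Makeev's theorems.

**Corollary 10.** *For each $\delta>0$ there is a rotund body $K\subset\mathbb R^3$ all of whose inscribed cuboctahedra have volume less than $\delta\operatorname{vol}K$. There is also a rotund body $L\subset\mathbb R^3$ all of whose circumscribed rhombic dodecahedra have volume greater than $\delta^{-1}\operatorname{vol}L$.*

**Proof.** Approximate the bodies of Theorems 6 and 9 by rotund bodies. A sequence of inscribed cuboctahedra with volumes bounded away from $0$ would have a subsequence converging to a nondegenerate inscribed cuboctahedron, contrary to Theorem 6. Circumscribed dodecahedra of bounded volume would be uniformly bounded, since they eventually contain a fixed ball. A subsequence would converge to a circumscribed dodecahedron, contrary to Theorem 9. ∎

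Both constructions use the curvature of the boundary near the distinguished parallelogram. We do not know whether this is essential.

**Problem 11.** *Does every 3-polytope admit an inscribed cuboctahedron and a circumscribed rhombic dodecahedron?*
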